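# MINIMAX RATES AND IDENTIFICATION LIMITS FOR MULTIVARIATE DISTRIBUTION-VALUED POTENTIAL OUTCOMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When each unit's outcome is a distribution seen through $M$ repeated measurements, treatment effects can be defined by comparing conditional Wasserstein barycenters. The cost of finite $M$ was recently determined for barycenters on the line, where order statistics make the problem linear. This paper determines it in every dimension $d\ge2$, for outcomes and barycenters with positive Hölder densities on the flat torus. Let $\alpha>1$ be the smoothness of the transport maps and put $\kappa=\alpha/(2\alpha+d-2)$, so that a single unit's distribution can be recovered with error about $M^{-\kappa}$. With $n$ units and $p$ covariates, the minimax squared risk is, up to a factor $M^{o(1)}$,

$$n^{-\frac{2}{2+p}}+(nM)^{-\frac{2\alpha}{2\alpha+d-2+\alpha p}}+\big(L^{1-\kappa}M^{\kappa}\big)^{-2\alpha},\qquad L=\min\{M,\log(nM)\}.$$

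Thus (i) polynomially many units reduce the measurement error from $M^{-\kappa}$ to its $\alpha$th power and no further, and (ii) the barycenter is identified to within $M^{-\alpha+o(1)}$ in every dimension, although reaching this accuracy takes $\exp(M^{1-o(1)})$ units. The upper bounds rest on new polynomial approximations of the optimal transport map as a function of its target density.

## 1 INTRODUCTION

Wearable sensors, transaction records and single-cell assays give many measurements per unit, and the outcome of interest is often their distribution. Anonymous (2026) studies treatment effects in this setting through conditional Wasserstein barycenters. That paper shows that bounded measurement counts do not identify the barycenters, and it bounds the contribution of $M$ measurements to the squared risk by $O(M^{-1/2})$. Its theory concerns scalar measurements, and the first problem it leaves open is the multivariate case.

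Vector measurements bring two difficulties. First, the barycenter is no longer an average of quantile functions. It solves a nonlinear equation involving one Monge–Ampère equation per unit. Second, a unit's distribution can be recovered only at a rate that deteriorates with dimension. Existing guarantees reconstruct each unit and then aggregate, so they retain this rate however many units are recruited. On the line, order statistics remove much of the reconstruction bias, but they have no multivariate counterpart.

This paper makes three **contributions**:

1. It determines the diameter of the identified set. The exponent does not depend on the dimension (Theorem 3.3).
2. It determines the minimax risk for conditional barycenters and their contrast, for all $n$ and $M$, up to a factor $M^{o(1)}$ (Theorem 4.1). The gap is logarithmic when $n$ is polynomial in $M$, and constant over an explicit range. This gives the exact exponent of the number of measurements needed to match direct observation of the outcomes.
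3. It constructs local and global polynomial approximations of the transport map whose unbiased estimators have controlled variance (Proposition 5.2 and Theorem 5.3). These take the place of order statistics.

## 2 Related Work

**Distribution-valued outcomes on the line.** Lin et al. (2023) and Katta et al. (2024) define causal effects through barycenters. Bigot et al. (2018) and Zhou & Müller (2024) analyze estimators built from empirical measures, and Peng et al. (2026) relate sparse sampling to binomial mixtures. The closest result is due to Bourarach et al. (2026). For $d=1$ without covariates, they obtain the minimax error $n^{-1/2}+M^{-\alpha}+(M\log n)^{-\alpha/2}$, using L-moments and moment matching. Similar regimes occur for binomial mixtures (Vinayak et al., 2019). Our formula agrees with theirs when $d=2$ and $p=0$, and has different exponents when $d\ge3$. Their estimator relies on the ordering of the line.

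**Multivariate barycenters and transport maps.** For one smooth distribution and its transport map, the minimax squared error from $M$ draws is $M^{-2\kappa}$ up to logarithms (Niles-Weed & Berthet, 2022; Hütter & Rigollet, 2021; Manole et al., 2024). For fully observed measures, Le Gouic et al. (2023) prove the rate $n^{-1}$ under a restriction on the curvature of the potentials. Li et al. (2026) bound the squared measurement error of a smoothed barycenter by $M^{-2\kappa}$, again up to logarithms, for Sobolev densities on a cube with strongly convex potentials. This is the best multivariate dependence on $M$ that we know of. In our model, the part of the risk that polynomially many units cannot remove is $M^{-2\alpha\kappa}$.

**Borrowed techniques.** Pairing polynomial approximation with moment matching goes back to Lepski et al. (1999). Correcting a pilot by truncated higher-order U-statistics follows Robins et al. (2008). Manole et al. (2023) use the first-order linearization of the Monge–Ampère equation for inference. Our global approximation uses Newton's method for this equation (Loeper & Rapetti, 2005) with smoothing in the manner of Moser (1961). Altschuler et al. (2021) analyze projected gradient descent in a linear geometry for Gaussian barycenters.

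## 3 Setup and Identification

**Outcome distributions.** Measurements take values in $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, $d\ge2$. Fix a noninteger $s>0$ and $B\ge2$, and put $\alpha=s+1$. Identifying measures with densities, let

$$\mathcal F=\Big\{f:\ \textstyle\int f=1,\ f\ge1/B,\ \|f\|_{C^s}\le B\Big\}.$$

Define $\mathcal F^+$ in the same way with $2B$ in place of $B$. The optimal map from $\nu$ to $f$ is $T_{\nu,f}=\mathrm{id}+U_\nu(f)$, where $U_\nu(f)$ is the gradient of a periodic function. The vector quantile function of $f$ is the map $Q_f=T_{1,f}$ from the uniform law (Chernozhukov et al., 2017).

A law $\Pi$ on $\mathcal F$ has a unique barycenter $\mu_\Pi$, which minimizes $\mathbb E_{f\sim\Pi}W_2^2(\cdot,f)$ over all probability measures (Kim & Pass, 2017). Call $\Pi$ *regular* if $\mu_\Pi\in\mathcal F$. By Lemma A.2, this covers the usual deformation model, in which outcomes are images of a smooth template under smooth optimal maps that average to the identity.

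**Data and target.** The units $(X_i,A_i,Y_i(0),Y_i(1))$, $i\le n$, are i.i.d., with $X_i\in[0,1]^p$ and $A_i\in\{0,1\}$. The case $p=0$ means that there are no covariates. We observe $X_i$, $A_i$ and $M$ conditionally independent draws from $Y_i(A_i)$. Let $\Pi_{a,x}$ be the law of $Y(a)$ given $X=x$, and let $\mu_a^\star(x)$ be its barycenter. The contrast is $\Delta^\star(x)=Q_{\mu_1^\star(x)}-Q_{\mu_0^\star(x)}$. The losses are

$$\mathcal E_\Delta=\int\|\widehat\Delta(x)-\Delta^\star(x)\|_2^2\,dP_X(x),\qquad \mathcal E_\mu=\sum_{a=0}^1\int W_2^2\{\widehat\mu_a(x),\mu_a^\star(x)\}\,dP_X(x).$$

**Assumption 3.1** (Causal conditions). $(Y(0),Y(1))\perp A\mid X$, and $\mathbb P(A=a\mid X)\ge\eta$ for both $a$, where $\eta\in(0,1/2]$ is fixed.

**Assumption 3.2** (Regularity). Every $\Pi_{a,x}$ is regular, and $W_2\{\mu_a^\star(x),\mu_a^\star(x')\}\le B|x-x'|$.

Constants $c,C>0$ depend only on $d,s,B,p,\eta$ unless stated otherwise. The observed law determines the law of $M$ draws under $\Pi_{a,x}$ for almost every $x$. The ambiguity that remains is measured by

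$$\mathfrak I(M)=\sup\{W_2(\mu_\Pi,\mu_{\Pi'}):\ \Pi,\Pi'\text{ are regular and give the same law of }M\text{ draws}\}.$$

**Theorem 3.3** (Identification limit). *For every $\epsilon>0$ and $M\ge2$,*

$$cM^{-\alpha}\le\mathfrak I(M)\le C_\epsilon M^{-\alpha+\epsilon}.$$

No finite count identifies the barycenter, but the ambiguity has no curse of dimensionality in its exponent. Appendix G gives the proof.

## 4 Minimax Risk

Let $\mathfrak R(n,M)$ be the infimum over estimators of the worst-case expected loss under Assumptions 3.1 and 3.2. The results hold for either loss. Define

$$\kappa=\frac{\alpha}{2\alpha+d-2},\qquad L=\min\{M,\log(nM)\},\qquad \Omega=L^{1-\kappa}M^\kappa,$$

$$r_1=n^{-2/(2+p)},\qquad r_2=(nM)^{-2\alpha/(2\alpha+d-2+\alpha p)}.$$

**Theorem 4.1** (Minimax risk). *For all $n,M\ge2$ and $\epsilon>0$,*

$$\mathfrak R(n,M)\ge c\,(r_1+r_2+\Omega^{-2\alpha}),\tag{1}$$

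$$\mathfrak R(n,M)\le C(r_1+r_2)+C_\epsilon M^\epsilon\,\Omega^{-2\alpha},\tag{2}$$

$$\mathfrak R(n,M)\le C(r_1+r_2)+C(\log M)^{22\alpha}M^{-2\alpha\kappa}.\tag{3}$$

Appendix F proves the lower bound, and Appendix G assembles the upper bounds. The term $r_1$ is present even when outcomes are observed directly. The term $r_2$ is present even when units with equal covariates have equal outcomes, so that their measurements can be pooled.

The third term comes from heterogeneity between units. A unit's displacement relative to the barycenter is known only to about $M^{-\kappa}$. Features of its density finer than this cannot be placed correctly in the barycenter, and such features have size $(M^{-\kappa})^\alpha$. Further units improve this resolution only through $\log n$. For $p=0$, up to factors $M^{o(1)}$, the risk is as follows.

| Number of units | Minimax squared risk |
|---|---|
| $n=M^t$, $t>0$ | $M^{-\min\{t,\ 2\kappa(1+t),\ 2\alpha\kappa\}}$ |
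| $n=\exp(M^t)$, $0<t<1$ | $M^{-2\alpha\{\kappa+t(1-\kappa)\}}$ |
| $n\ge e^M$ | $M^{-2\alpha}$ |

**Corollary 4.2** (Required measurement count). *Fix $\epsilon>0$ and put*

$$\theta=\frac1{2+p}\max\Big\{\frac{d-2}{\alpha},\ \frac{2\alpha+d-2}{\alpha^2}\Big\}.$$

*If $M\ge n^{\theta+\epsilon}$, then $\mathfrak R\asymp r_1$. If $M\le n^{\theta-\epsilon}$, then $\mathfrak R/r_1\to\infty$ as $n\to\infty$. If $n\le M^{s+\alpha\kappa p-\epsilon}$, then $\mathfrak R\asymp r_1+r_2$.*

For example, take $d=3$, $s=5/2$ and $p=0$. Recovering each unit to accuracy $n^{-1/2}$ takes $n^{8/7}$ measurements per unit. Recovering the treatment contrast to that accuracy takes only $n^{16/49+o(1)}$.

## 5 Estimator and Finite-Sample Analysis

### 5.1 From unit-level statistics to barycenters

Let $\mathcal Ig$ be the periodic gradient field with divergence $g-\int g$. A *$(b,V)$-statistic* is a family $(H_\nu)_{\nu\in\mathcal F}$ of $L^2$-valued functions of one unit's measurements such that

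$$\|\mathbb E_fH_\nu-U_\nu(f)\|_2\le b,\qquad \mathbb E_f\|H_\nu\|_2^2\le V\qquad(\nu,f\in\mathcal F),$$

where $V\ge1$. It may be a poor estimate of the unit's own map. Its variance averages out across units, while its bias does not.

Partition the covariate space into cubes. Within each cube and treatment arm, start from the uniform density and iterate

$$\mathcal I\nu_{\rm new}=\operatorname{Proj}_{\mathcal I\mathcal F}\big(\mathcal I\nu-\tau\overline H_\nu\big).\tag{4}$$

Here $\overline H_\nu$ is the average over a fresh batch of units, and the projection is in $L^2$. The final iterate is $\widehat\mu_a(x)$, and $\widehat\Delta=Q_{\widehat\mu_1}-Q_{\widehat\mu_0}$. Appendix B specifies $\tau$, the batches and the cubes.

**Proposition 5.1** (Aggregation). *With a $(b,V)$-statistic, both expected losses are at most $C\{b^2+(V/n)^{2/(2+p)}\}$.*

### 5.2 Correcting a pilot estimate

**Proposition 5.2** (Local correction). *For large $M$ and $1\le\omega\le M^\kappa(\log M)^{-11}$, there is a $(b,V)$-statistic with $b=C\omega^{-\alpha}$ and $V=C(1+\omega^{d-2}/M)$.*

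These are the bias and variance that a frequency cutoff at $\omega$ would have if the transport map were linear in the density. The proof, in Appendix D, expands a band-limited Monge–Ampère equation around a pilot. It keeps a multilinear term only when the product of its relative frequencies is small enough.

### 5.3 A global polynomial approximation

A pilot cannot resolve frequencies beyond $M^\kappa$, so larger $\omega$ requires an approximation valid on the whole class. A *polynomial in $f$* means a polynomial with coefficients in $L^2(\mathbb T^d;\mathbb R^d)$ in finitely many variables $\langle f,\phi_k\rangle$. Here $(\phi_k)_{k\ne0}$ is the real orthonormal trigonometric basis without its constant element.

**Theorem 5.3** (Polynomial approximation of transport maps). *For every $\epsilon>0$, $\omega\ge C_\epsilon$ and $\nu\in\mathcal F$, there is a polynomial $P$ in the variables with $|k|\le\omega^2$ such that*

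$$\sup_{f\in\mathcal F^+}\|P(f)-U_\nu(f)\|_\infty\le\omega^{-\alpha}.$$

*For every $\lambda\ge1$, its joint degree in the variables with $|k|\ge\lambda$ is at most $\omega^\epsilon(1+\omega\lambda^{-\alpha})$.*

The total degree is about $\omega$ in every dimension, which gives Theorem 3.3. The much smaller degree at high frequencies controls the variance.

**Proposition 5.4** (Global correction). *Let $0<\epsilon<\kappa$, $M\ge C_\epsilon$ and $L\ge M^\epsilon$. There is a $(b,V)$-statistic with $b=(M^{-\epsilon}\Omega)^{-\alpha}$ and $V=e^{L/2}$.*

Appendix E proves both results.

## 6 Conclusion

Finite measurement counts limit the estimation of multivariate barycenter contrasts much less than they limit the recovery of single units. The relevant errors are $M^{-\kappa}$ for one unit, $M^{-\alpha\kappa}$ for a sufficiently large polynomial number of units, and $M^{-\alpha}$ for unlimited units.

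**Limitations and future work.** The third term of the risk is determined only up to logarithms or $M^{o(1)}$. Regularity of the barycenter is an assumption, and the torus avoids boundary effects. The estimators use known smoothness and equal counts. They establish what is statistically attainable, and no claim is made about their running time or practical performance.

## A Transport Stability and Elliptic Estimates

### A.1 Standard facts

For a map $T$, write $T^*g=g(T)\det DT$. We use the following regularity theorem (Cordero-Erausquin, 1999; Manole et al., 2024, Section 2.2). For $\nu,f\in\mathcal F^+$, the map $T=T_{\nu,f}$ satisfies

$$\|T-\mathrm{id}\|_{C^\alpha}\le C,\qquad C^{-1}I\preceq DT\preceq CI,\qquad T^*f=\nu,\tag{5}$$

and $|T(y)-y|$ is the torus distance from $y$ to $T(y)$. Conversely, the identity plus a periodic gradient is an optimal map whenever its Jacobian is positive definite.

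For $T_t=T+t(T'-T)$, put $\mathsf A[g;T,T']=\int_0^1g(T_t)\operatorname{adj}(DT_t)\,dt$. Piola's identity gives

$$T'^*g-T^*g=\operatorname{div}\{\mathsf A[g;T,T'](T'-T)\},\qquad T^*(\operatorname{div}G)=\operatorname{div}\{\operatorname{adj}(DT)G(T)\}.\tag{6}$$

By approximation, these hold weakly for continuous $g$ and for $T,T',G$ in $C^1$.

Let $\mathsf P$ be the $L^2$ projection onto gradients of periodic functions. For a bounded, symmetric, uniformly positive matrix field $\mathsf A$, let $\mathcal R_{\mathsf A}F$ be the gradient field $w$ with $\operatorname{div}(\mathsf Aw)=\operatorname{div}F$. For a small constant $c$,

$$\mathcal R_{\mathsf A}=c\sum_{i\ge0}\{\mathsf P(I-c\mathsf A)\}^i\,\mathsf P.\tag{7}$$

The series converges geometrically on $L^2$. Hence $\mathcal R_{\mathsf A}$ is bounded on $L^2$ and depends in a Lipschitz way on $\mathsf A\in L^\infty$.

Let $S_\omega$ be a smooth radial Fourier cutoff, equal to one for $|k|\le\omega$ and zero for $|k|\ge2\omega$, obtained by dilating a fixed profile. It is uniformly bounded on $L^2$, $L^\infty$ and Hölder spaces. Let $\mathsf E_\omega$ be the space of complex vector fields with frequencies $|k|\le2\omega$, under the supremum norm. For $0\le t'<t$ and $v\in\mathsf E_\omega$,

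$$\|g-S_\omega g\|_{C^{t'}}\le C\omega^{t'-t}\|g\|_{C^t},\qquad \|v\|_{C^t}\le C\omega^t\|v\|_\infty.\tag{8}$$

In particular, $\|v\|_\infty$ is at most twice the maximum of $|v|$ over a grid of $C\omega^d$ points. So a centered Gaussian $v\in\mathsf E_\omega$ with pointwise variance at most $\sigma^2$ satisfies

$$(\mathbb E\|v\|_\infty^q)^{1/q}\le C\sigma\sqrt{q+\log\omega}\qquad(q\ge1).\tag{9}$$

Finally, Schauder's estimate gives $\|\mathcal If\|_{C^\alpha}\le C$ on $\mathcal F^+$.

### A.2 Stability and the barycenter equation

**Lemma A.1.** *For densities in $\mathcal F^+$:*

*(i) $\|U_\nu(f')-U_\nu(f)\|_2\asymp\|\mathcal I(f'-f)\|_2\asymp W_2(f,f')$.*

*(ii) The fields $v=U_{\nu'}(f)-U_\nu(f)$ and $w=\mathcal I(\nu'-\nu)$ satisfy $\|v\|_2\le C\|w\|_2$ and $\langle v,w\rangle\ge c\|w\|_2^2$.*

*Proof.* (i) Let $T=T_{\nu,f}$, $T'=T_{\nu,f'}$ and $G=\mathcal I(f'-f)$. Since $T'^*f'=T^*f$, (6) gives

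$$T'-T=-\mathcal R_{\mathsf A[f;T,T']}\{\operatorname{adj}(DT')G(T')\}.$$

Thus $\|T'-T\|_2\le C\|G\|_2$. Conversely, each $T_t$ is a diffeomorphism with Jacobian bounded below. For smooth $\psi$,

$$\Big|\int\psi(f'-f)\Big|=\Big|\int_0^1\!\!\int\nabla\psi(T_t)\cdot(T'-T)\,\nu\,dy\,dt\Big|\le C\|\nabla\psi\|_2\|T'-T\|_2 .$$

Hence $\|G\|_2\le C\|T'-T\|_2$. Taking $\nu=f$ gives the comparison with $W_2$.

(ii) By (6), $w=\mathsf P(\mathsf Av)$ with $\mathsf A$ bounded and uniformly positive. Therefore $\|w\|_2\le C\|v\|_2$ and $\langle v,w\rangle\ge c\|v\|_2^2$. Both claims follow. □

Put $m_\Pi(\nu)=\mathbb E_{f\sim\Pi}U_\nu(f)$. By (ii), this is a Lipschitz and strongly monotone function of $\mathcal I\nu$.

**Lemma A.2.** *A density $\mu\in\mathcal F$ is the barycenter of $\Pi$ if and only if $m_\Pi(\mu)=0$.*

*Proof.* Pushing $\mu$ forward by $\mathrm{id}+m_\Pi(\mu)$ lowers the barycenter objective by at least $\|m_\Pi(\mu)\|^2_{L^2(\mu)}$. This proves necessity. For sufficiency, write $U_\mu(f)=\nabla u_f$ with $\int u_f=0$, so that $\mathbb Eu_f=0$. Kantorovich duality gives $W_2^2(\nu,f)\ge W_2^2(\mu,f)-2\int u_f\,d(\nu-\mu)$ for every $\nu$. Take expectations. □

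### A.3 A supremum-norm estimate

Put $\beta=\min(s,1)/2$.

**Lemma A.3.** *If in addition $\|\mathsf A\|_{C^\beta}\le C$, then $\|S_\omega\mathcal R_{\mathsf A}F\|_\infty\le C\log\omega\,\|F\|_\infty$ for $\omega\ge4$.*

*Proof.* Let $\|F\|_\infty=1$ and fix $y$. Split $F$ over a ball of radius comparable to $1/\omega$ about $y$, $O(\log\omega)$ dyadic annuli, and the exterior of the ball of radius $1/4$. The kernel of $S_\omega$ is bounded by $C\omega^d(1+\omega|\cdot|)^{-2d}$. The central piece therefore contributes $O(1)$ at $y$, by Cauchy–Schwarz and the $L^2$ bound for $\mathcal R_{\mathsf A}$.

Every other piece $F'$ vanishes on a ball about $y$ of some radius $\rho\ge c/\omega$, and $\|F'\|_2\le C\rho^{d/2}$. Thus $w=\mathcal R_{\mathsf A}F'$ has $\|w\|_2\le C\rho^{d/2}$ and solves $\operatorname{div}(\mathsf Aw)=0$ on that ball. The interior gradient estimate for Hölder coefficients (Gilbarg & Trudinger, 2001, Chapter 8) gives $|w|\le C\rho^{-d/2}\|w\|_2\le C$ on the ball of half the radius. Outside that ball, the kernel has $L^2$ norm at most $C\rho^{-d/2}$. So this piece also contributes $O(1)$. □

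## B Aggregation Across Units

*Proof of Proposition 5.1.* First consider $N$ independent units from any law $\Pi$ on $\mathcal F$. By Lemma A.1(ii), there are constants $\tau>0$ and $\varrho\in(0,1)$ such that $\mathcal I\nu\mapsto\mathcal I\nu-\tau m_\Pi(\nu)$ is a $\varrho$-contraction. The set $\mathcal I\mathcal F$ is compact and convex. Hence, for every $\mu\in\mathcal F$, the update (4) satisfies

$$\|\mathcal I(\nu_{\rm new}-\mu)\|_2\le\varrho\|\mathcal I(\nu-\mu)\|_2+\tau\|m_\Pi(\mu)\|_2+\tau\|\overline H_\nu-m_\Pi(\nu)\|_2 .$$

Use the nonzero batch sizes $N_j=\lfloor(1-\varrho)\varrho^jN\rfloor$ in decreasing order of $j$, ending with $j=0$. Given the earlier batches, the last norm above has root mean square at most $b+\sqrt{V/N_j}$. Later steps multiply it by $\varrho^j$. The initial error is multiplied by at most $C/(N\vee1)$. Summing the geometric series gives

$$\mathbb E\|\mathcal I(\widehat\mu-\mu)\|_2^2\le C\{\|m_\Pi(\mu)\|_2^2+b^2+V/(N\vee1)\}.\tag{10}$$

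We may assume $n\ge V$, since the losses are bounded. Use cubes of side $h=1/\lceil(n/V)^{1/(2+p)}\rceil$. Given their number $N$, the units in arm $a$ and cube $\mathcal C$ have i.i.d. outcomes from a mixture $\Pi$ of the laws $\Pi_{a,x'}$, $x'\in\mathcal C$. For $x\in\mathcal C$, Lemmas A.1 and A.2 and Assumption 3.2 give $\|m_\Pi(\mu_a^\star(x))\|_2\le Ch$.

The count $N$ is binomial, so $\mathbb E(N\vee1)^{-1}\le2/\{n\eta P_X(\mathcal C)\}$. Integrating (10) over $x$ gives $C\{h^2+b^2+V/(nh^p)\}$. Lemma A.1(i) converts this into both losses. □

## C Unbiased Estimation of Polynomials

Let $P$ be a polynomial of degree at most $m$, and let $Z_1,\dots,Z_m$ be draws from $f\in\mathcal F$. Define $\widehat P$ by replacing each monomial $\prod_l\langle f,\phi_{k_l}\rangle$ with the average of $\prod_l\phi_{k_l}(Z_{i_l})$ over distinct indices. Let $\zeta=\sum_k\zeta_k\phi_k$, where the $\zeta_k$ are independent standard complex Gaussians. Only finitely many of them will ever be used.

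**Lemma C.1.** *We have $\mathbb E\widehat P=P(f)$ and $\mathbb E\|\widehat P\|_2^2\le\mathbb E\|P(f+\sigma\zeta)\|_2^2$, where $\sigma^2=eB/m$.*

*Proof.* Expand $P(f+\sum_kz_k\phi_k)=\sum_\iota c_\iota z^\iota$ over multi-indices $\iota$. The part of degree $r$ becomes a degenerate U-statistic in the vectors $\xi_i=(\phi_k(Z_i)-\langle f,\phi_k\rangle)_k$. Parts of different degrees are orthogonal. The $r$th has second moment

$$\frac{\mathbb E\|D^rP(f)[\xi_1,\dots,\xi_r]\|_2^2}{r!\,m(m-1)\cdots(m-r+1)}\le\Big(\frac{eB}m\Big)^r\sum_{|\iota|=r}\iota!\,\|c_\iota\|_2^2 .$$

Here we used $\operatorname{Cov}(\xi_i)\preceq BI$ in each argument, and the bound $(m/e)^r$ from below on the falling factorial. The monomials $\zeta^\iota$ are orthogonal with squared norms $\iota!$. Summing over $r$ proves the claim. □

## D Local Correction of a Pilot

### D.1 An analytic surrogate for the transport map

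**Lemma D.1.** *Let $\nu,f_0\in\mathcal F$, let $\omega$ be large, and put $\Lambda=\log\omega$. There are symmetric complex multilinear maps $\Psi_k:\mathsf E_\omega^k\to\mathsf E_\omega$, real on real arguments, with*

$$\|\Psi_k\|\le C\Lambda(C\omega\Lambda^2)^{k-1},\qquad \|\Psi_1G\|_2\le C\|G\|_2 .\tag{11}$$

*If $f\in\mathcal F$ and $G^\circ=\mathcal I(f-f_0)$ satisfies $\|G^\circ\|_\infty\le c/(\omega\Lambda^2)$, then*

$$\Big\|U_\nu(f)-U_\nu(f_0)-\sum_{k\ge1}\Psi_k[S_\omega G^\circ,\dots,S_\omega G^\circ]\Big\|_2\le C\omega^{-\alpha}.\tag{12}$$

*Proof.* Unmarked norms are supremum norms. Put $T=T_{\nu,f_0}$, $\mathcal R=\mathcal R_{\mathsf A[f_0;T,T]}$ and

$$N_g(v,G)=\{\mathsf A[g;T,T+v]-\mathsf A[g;T,T]\}v+\operatorname{adj}(DT+Dv)\,G(T+v).$$

By (6), the true increment $v^\circ=U_\nu(f)-U_\nu(f_0)$ solves

$$v^\circ=-\mathcal RN_{f_0}(v^\circ,G^\circ).\tag{13}$$

*Construction.* Take $g=S_\omega f_0$. By (8) and Taylor's formula, a trigonometric polynomial with frequencies at most $2\omega$ grows by a bounded factor within complex distance $1/\omega$ of the torus. Therefore $N_g$ is holomorphic on $\mathsf E_\omega^2$, and it is bounded by $C/\omega$ when $\|v\|,\|G\|\le1/\omega$. Since $\partial_vN_g(0,0)=0$, Cauchy's estimates on the ball of half that radius give

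$$\|\partial_vN_g(v,G)\|\le C\omega(\|v\|+\|G\|).\tag{14}$$

Also $\|N_g(0,G)\|\le C\|G\|$. Put $\rho_1=c_1/(\omega\Lambda)$ and $\rho_2=c_2/(\omega\Lambda^2)$, choosing first $c_1$ and then $c_2$ small. By Lemma A.3, for $\|G\|\le\rho_2$ the map

$$v\mapsto-S_\omega\mathcal RN_g(v,G)$$

is a $\frac12$-contraction of the ball $\|v\|\le\rho_1$ in $\mathsf E_\omega$. Its fixed point $\Psi(G)$ is a uniform limit of holomorphic iterates, so it is holomorphic, and $\Psi(0)=0$.

Let $\Psi_k=D^k\Psi(0)/k!$. Cauchy's estimate and polarization give $\|\Psi_k\|\le\rho_1(e/\rho_2)^k$. Moreover, $\Psi_1G=-S_\omega\mathcal R\{\operatorname{adj}(DT)G(T)\}$. This proves (11).

*Size of the true increment.* Lemma A.1 gives $\|v^\circ\|_2\le C/\omega$. Interpolation with (5) gives $\|v^\circ\|_{C^1}\le C\omega^{-c}$. From (8), (13) and Lemma A.3,

$$\|v^\circ\|\le C\omega^{-\alpha}+C\Lambda(\omega^{-c'}\|v^\circ\|+\|G^\circ\|).$$

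For large $\omega$, the term containing $\|v^\circ\|$ on the right can be absorbed. Since $\alpha>1$, a small enough constant in the hypothesis then ensures $\|v^\circ\|,\|S_\omega v^\circ\|\le\rho_1$ and $\|S_\omega G^\circ\|\le\rho_2/4$.

*Accuracy.* Put $\widetilde v=S_\omega v^\circ$ and $G=S_\omega G^\circ$. Change the arguments of $N_{f_0}(v^\circ,G^\circ)$ one at a time.

- Replacing $f_0$ by $g$ costs $C\omega^{-s}\|v^\circ\|$.
- Replacing $G^\circ$ by $G$ costs $C\omega^{-\alpha}$.
- Replacing $v^\circ$ by $\widetilde v$ costs $C\|v^\circ-\widetilde v\|+C\omega^{-1}\|Dv^\circ-D\widetilde v\|$, because $\|\nabla g\|\le C\omega$ and $\|DG\|\le C$.

Each cost is $O(\omega^{-\alpha})$. Hence $\widetilde v=-S_\omega\mathcal R\{N_g(\widetilde v,G)+F\}$ with $\|F\|\le C\omega^{-\alpha}$. The contraction property gives $\|\widetilde v-\Psi(G)\|\le C\Lambda\omega^{-\alpha}$. Using (14) and the $L^2$ bound for $S_\omega\mathcal R$ removes the logarithm:

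$$\|\widetilde v-\Psi(G)\|_2\le C\Lambda^{-1}\|\widetilde v-\Psi(G)\|+C\|F\|\le C\omega^{-\alpha}.$$

Together with (8), this proves (12). □

### D.2 The statistic

*Proof of Proposition 5.2.* Put $\ell=\log M$, $\lambda_0=M^{1/(2s+d)}$ and $\lambda_j=2^j\lambda_0$. Then

$$\lambda_0^{-\alpha}=(\lambda_0^{d-2}/M)^{1/2}=M^{-\kappa}.$$

Rounding upward, we may assume $\omega=\lambda_J$ with $J\ge0$ and $\omega\le2M^\kappa\ell^{-11}$. This changes the claimed $V$ by at most a constant factor.

*Pilot.* Let $\widetilde Y$ be the empirical measure of half the unit's draws. Let $f_0$ be a measurable minimizer of $\|S_{\lambda_0}\mathcal I(g-\widetilde Y)\|_\infty$ over $g\in\mathcal F$. The kernel of $S_{\lambda_0}\mathcal I$ has squared $L^2$ norm at most $C\ell\lambda_0^{d-2}$ and supremum at most $C\lambda_0^{d-1}$. Bernstein's concentration inequality on a grid shows that, with probability at least $1-e^{-\ell^3}$,

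$$\|S_{\lambda_0}\mathcal I(f-\widetilde Y)\|_\infty\le C\ell^3M^{-\kappa}.$$

Call this the good event, and put $\delta=C\ell^3M^{-\kappa}$ with $C$ large. Define $G_0(f)=S_{\lambda_0}\mathcal I(f-f_0)$ and $G_j(f)=(S_{\lambda_j}-S_{\lambda_{j-1}})\mathcal I(f-f_0)$ for $1\le j\le J$. On the good event, (8) gives

$$\|\mathcal I(f-f_0)\|_\infty\le\delta,\qquad\|G_j(f)\|_\infty\le\delta2^{-j\alpha}.$$

*Correction.* With $K=\lceil\ell\rceil$, define the polynomial

$$P(f)=U_\nu(f_0)+\sum_{k=1}^K\ \sum_{j_1+\dots+j_k\le J}\Psi_k[G_{j_1}(f),\dots,G_{j_k}(f)].\tag{15}$$

Let $H_\nu=\widehat P$, computed from the remaining draws.

*Bias on the good event.* Lemma D.1 applies, since $\omega\delta\le C\ell^{-8}$. Put $q=C\omega\ell^3\delta\le C\ell^{-5}$. There are at most $(C\ell)^k$ tuples in $\{0,\dots,J\}^k$. By (11), the terms with $k>K$ have total norm at most $C\ell^2\delta q^K\le M^{-\alpha}$. The other omitted terms have $k\ge2$ and $\sum_ij_i>J$. Their total norm is at most

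$$C\ell^2\delta\,2^{-J\alpha}\sum_{k\ge2}q^{k-1}\le C\ell^5q\,\omega^{-\alpha}\le C\omega^{-\alpha}.$$

With (12), this gives $\|P(f)-U_\nu(f)\|_2\le C\omega^{-\alpha}$.

*Second moment on the good event.* We bound $P(f+\sigma\zeta)$ and apply Lemma C.1 conditionally on the pilot. By the $L^2$ bound in (11), the constant and linear terms of (15) have mean square at most

$$C+CM^{-1}\sum_{0<|k|\le2\omega}|k|^{-2}\le C(1+\omega^{d-2}/M).$$

By (9), the random variable $\|G_j(f+\sigma\zeta)\|_\infty$ has $L^{2K}$ norm at most $C\delta2^{j(d-2)/2}$. Hölder's inequality and the constraint $\sum_ij_i\le J$ bound the root mean square of all remaining terms by

$$C\ell^2\delta\,2^{J(d-2)/2}\sum_{k\ge2}(Cq)^{k-1}\le C(\omega^{d-2}/M)^{1/2}.$$

*The complementary event.* For every pilot, the same $L^{2K}$ norms are at most $M^C$. The conditional second moment is therefore at most $e^{C\ell^2}$. The contribution to both the bias and the second moment is at most $e^{C\ell^2-\ell^3}\le M^{-\alpha}$. □

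## E Global Polynomial Approximation

### E.1 Construction and degree

*Proof of Theorem 5.3.* Fix $\vartheta\in(1,\alpha)$ with $\alpha(\vartheta-1)<\beta/2$. Let $\omega_0$ be large, and put

$$\omega_j=\omega_0^{\vartheta^j},\qquad\delta_j=\omega_j^{-\alpha}\log^2\omega_j\qquad(j\ge-1).$$

Write $U=U_\nu(f)$ and $T_f=\mathrm{id}+U$. We construct polynomials $P_j$, whose values are real gradient fields in $\mathsf E_{\omega_j}$, with

$$\|P_j(f)-U\|_\infty\le\delta_j\qquad(f\in\mathcal F^+).\tag{16}$$

*Initial step.* By (8), $\|U-S_{\omega_0}U\|_\infty\le\delta_0/2$. The potential of $S_{\omega_0}U$ has finitely many Fourier coefficients. By Lemma A.1, they are continuous in $(\nu,f)$ on the compact set $\mathcal F\times\mathcal F^+$. The Stone–Weierstrass theorem gives $P_0$, with degree and frequencies bounded uniformly in $\nu$.

*Newton step.* Put $T=\mathrm{id}+P_j(f)$, $S=S_{\omega_{j+1}}$, $g=Sf$ and $\mathsf A=g(T)\operatorname{adj}DT$. Comparing $P_j(f)$ with $S_{\omega_j}U$ and using (8),

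$$\|DT-DT_f\|_{C^\beta}\le C\omega_j^{1+\beta}\delta_j\le C\omega_j^{-\beta/2}.$$

So $\mathsf A$ satisfies the hypotheses of Lemma A.3. It is also within $C\omega_j^{-\beta/2}$ of $\overline{\mathsf A}=\mathsf A[f;T_f,T]$ in supremum norm. Define

$$\mathcal N=S\big[P_j(f)-\mathcal R_{\mathsf A}\mathcal I\{g(T)\det DT-\nu\}\big].\tag{17}$$

By (6), $T^*g-\nu=\operatorname{div}\{\overline{\mathsf A}(T-T_f)+F\}$, where $F=\operatorname{adj}(DT)\{\mathcal I(g-f)\}(T)$ has norm at most $C\omega_{j+1}^{-\alpha}$. Since $\mathcal R_{\mathsf A}\{\mathsf A(T-T_f)\}=T-T_f$,

$$\mathcal N-SU=-S\mathcal R_{\mathsf A}\{(\overline{\mathsf A}-\mathsf A)(T-T_f)+F\}.$$

Lemma A.3 and the choice of $\vartheta$ now give, for large $\omega_0$,

$$\|\mathcal N-U\|_\infty\le C\log\omega_{j+1}\,(\omega_j^{-\beta/2}\delta_j+\omega_{j+1}^{-\alpha})\le\delta_{j+1}/2.$$

From here on, $\omega_0$ is fixed and constants may depend on $\vartheta$ and $\omega_0$.

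*Making the step polynomial.* Let $v_0=P_0$ and $v_l=P_l-P_{l-1}$, so that $\|v_l\|_\infty\le C\delta_{l-1}$. In terms of the complex Fourier coefficients of $g$,

$$g(T(y))=\sum_{|k|\le2\omega_{j+1}}\widehat g(k)\,e^{2\pi ik\cdot y}\prod_{l=0}^je^{2\pi ik\cdot v_l(y)}.$$

Replace the $l$th factor by its Taylor polynomial of degree

$$m_l=\lceil C(\omega_{j+1}\delta_{l-1}+\log\omega_{j+1})\rceil.$$

For real $t$ and $m\ge e^2|t|$, the degree-$m$ Taylor error for $e^{it}$ is at most $e^{-m}$. There are $O(\log\omega_{j+1})$ factors. The result is therefore a real polynomial in $f$ that approximates $g(T)$ uniformly to any prescribed power of $1/\omega_{j+1}$.

Substitute this polynomial for $g(T)$ in (17), including inside $\mathsf A$, and truncate (7) after $C\log\omega_{j+1}$ terms. Call the result $P_{j+1}$. Since $\|S\|_{L^2\to L^\infty}\le C\omega_{j+1}^{d/2}$, large enough constants give $\|P_{j+1}(f)-\mathcal N\|_\infty\le\delta_{j+1}/2$. This proves (16).

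*Degree.* Let $P=P_J$, where $J$ is the first index with $\delta_J\le\omega^{-\alpha}$. Then $J=O(\log\log\omega)$ and $\omega_J\le\omega^{\vartheta+o(1)}$. Each $P_l$, $l\le J$, uses only frequencies at most $C\omega_l\le\omega^2$.

Fix $\lambda\in[1,\omega^2]$. Let $D_j$ be the largest joint degree of $P_0,\dots,P_j$ in the variables with $|k|\ge\lambda$. The construction gives

$$D_{j+1}\le C\log\omega\,\Big(1+\sum_{l\le j}m_lD_l\Big).$$

Put $u=\lambda^{-\alpha/\vartheta}$. If $D_l>0$, then $\lambda\le C\omega_l$, and so $\delta_{l-1}\le Cu\log^2\omega$. Also $\omega_l\delta_{l-1}\le C$, because $\vartheta<\alpha$. For such $l$,

$$m_l(1+u\omega_l)\le C\log^2\omega\,(1+u\omega_{j+1}).$$

By induction, $D_j\le(\log\omega)^{C(j+1)}(1+u\omega_j)$. At $j=J$ the first factor is $\omega^{o(1)}$, and

$$u\omega_J\le\omega\lambda^{-\alpha}\cdot\omega^{\vartheta-1+2\alpha(1-1/\vartheta)+o(1)}.$$

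Choosing $\vartheta$ close enough to one completes the proof. □

### E.2 Variance of the unbiased estimator

*Proof of Proposition 5.4.* Put $\ell=\log M$, $\lambda_*=(M/L)^{1/(2s+d)}$ and $\omega=M^{-\epsilon}\Omega=M^{-\epsilon}L\lambda_*^\alpha$. Then $M^{\kappa-\epsilon}\le\omega\le M^{1-\epsilon}$. Take $P$ from Theorem 5.3 with parameter $\epsilon/4$. Its degree is at most $M$, so $H_\nu=\widehat P$ is defined and has the stated bias.

Split the real and imaginary parts of $\sigma\zeta$ into dyadic shells $\lambda\le|k|<2\lambda$. This gives $N=O(\ell)$ independent real Gaussian trigonometric polynomials $g_i$. On shell $\lambda$, the degree of $P$ is at most $D_\lambda=M^{\epsilon/4}(1+\omega\lambda^{-\alpha})$.

For $z\in[-1,1]^N$, the density $f+\sum_iz_ig_i/(2BN\|g_i\|_{C^s})$ lies in $\mathcal F^+$, where $P$ is bounded. By Bernstein's growth inequality, a polynomial of degree $D$ bounded by one on $[-1,1]$ is bounded by $(1+2|z|)^D$ at $z\in\mathbb C$. Applying it in each variable gives

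$$\|P(f+\sigma\zeta)\|_2\le C\prod_i(1+4BN\|g_i\|_{C^s})^{D_{\lambda(i)}},$$

where $\lambda(i)$ is the shell of $g_i$. By (8) and (9), $4BN\|g_i\|_{C^s}=t_{\lambda(i)}\Xi_i$, where $t_\lambda=C\ell^2\lambda^{s+d/2}M^{-1/2}$ and $\mathbb Ee^{\Xi_i^2}\le2$. The elementary bound

$$(1+t\Xi)^{2D}\le\min\big\{e^{D^2t^2+\Xi^2},\ (1+tD)^{2D}e^{2\Xi}\big\}$$

and independence give

$$\log\mathbb E\|P(f+\sigma\zeta)\|_2^2\le C\sum_\lambda\big(1+\min\{D_\lambda^2t_\lambda^2,\ \ell D_\lambda\}\big).$$

Now $\omega\lambda_*^{-\alpha}=M^{-\epsilon}L\ge1$. For $\lambda>\lambda_*$, this gives $D_\lambda\le2M^{-3\epsilon/4}L$. For $\lambda\le\lambda_*$, since $d\ge2$,

$$D_\lambda^2t_\lambda^2\le C\ell^4M^{\epsilon/2}\,\omega^2\lambda_*^{d-2}/M=C\ell^4M^{-3\epsilon/2}L.$$

The total is at most $L/2$ for large $M$. Lemma C.1 completes the proof. □

## F Lower Bounds

Let $X$ be uniform, $A$ an independent fair coin, and $Y(0)$ the uniform density. By Lemma A.1(i), separation of the treated barycenters gives a lower bound for both losses.

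### F.1 Populations with an explicit barycenter

For an integer $\lambda\ge1$, tile the torus by $\lambda^d$ cubes, and inscribe in each a ball of radius $\rho=1/(2\lambda)$. On the ball centered at $y_j$, use the volume coordinate $t=(|y-y_j|/\rho)^d$. Given distribution functions $F_j$ on $[0,1]$, define $f=F_j'(t)$ on ball $j$ and $f=1$ elsewhere.

**Lemma F.1.** *Suppose the $F_j$ are random, each $F_j-\mathrm{id}$ is supported in $[1/8,7/8]$, and $\|F_j-\mathrm{id}\|_{C^\alpha}\le c\lambda^{-s}$ for a small enough $c$. Then the law $\Pi$ of $f$ is regular, and $Q_{\mu_\Pi}=\mathbb EQ_f$. On ball $j$, the map $Q_f$ sends radius $\rho t^{1/d}$ to radius $\rho F_j^{-1}(t)^{1/d}$.*

*Proof.* Rescaling gives $\|f-1\|_{C^s}\le Cc$, so $f\in\mathcal F$. Consider any diffeomorphism that is radial and increasing on each ball, and equals the identity near the centers, near the boundaries and outside the balls. It is the identity plus a periodic gradient, with positive definite Jacobian, so it is optimal. This identifies $Q_f$.

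Inversion and rescaling give $\|Q_f-\mathrm{id}\|_{C^\alpha}\le Cc$. The same bound holds for $\overline Q=\mathbb EQ_f$. Hence the image $\mu$ of the uniform law under $\overline Q$ lies in $\mathcal F$, and $Q_\mu=\overline Q$. The maps $Q_f\circ\overline Q^{-1}$ have the same radial form, so they are the optimal maps from $\mu$ to $f$. They average to the identity, and Lemma A.2 applies. □

### F.2 The term $\Omega^{-2\alpha}$

The construction places a fine oscillation in each ball and shifts its rank by a random amount. Under two populations that the data cannot distinguish, the shifts produce opposite phases. The outcomes are independent of $X$.

For a small constant $c_0$, set

$$k=\lceil L+\alpha+2\rceil,\quad\lambda=\lceil(M/L)^{1/(2s+d)}\rceil,\quad a_1=c_0\lambda^{-s},\quad w=\pi k/a_1,\quad a_2=a_1w^{-\alpha}.$$

Let $\chi$ be smooth, supported in $[1/8,7/8]$, and equal to one on $[1/4,3/4]$. For $\xi\in[0,1]$, put

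$$F_\xi(t)=t+\chi(t)\{a_1\xi+a_2\sin(wt)\}.$$

Then $\|F_\xi-\mathrm{id}\|_{C^\alpha}\le Ca_1$, so Lemma F.1 applies. Give the balls independent values of $\xi$. Under $\Pi_+$, let $k\xi$ be $\mathrm{Binomial}(k,1/2)$ conditioned to be even. Under $\Pi_-$, condition it to be odd. The moments of $\xi$ agree through order $k-1$, because $\sum_i(-1)^i\binom ki i^r=0$ for $r<k$.

*Separation.* For $t\in[1/3,2/3]$, the point $z=F_\xi^{-1}(t)$ solves $z=t-a_1\xi-a_2\sin(wz)$. We have $wa_1\xi=\pi k\xi$ and $wa_2\le c_0$. Hence $\sin(wz)=\pm\sin(wt)+O(c_0)$ under $\Pi_\pm$, and

$$z^{1/d}=(t-a_1\xi)^{1/d}\mp\frac{a_2}d\,t^{1/d-1}\sin(wt)+O(c_0a_2).$$

Expand the first term in powers of $\xi$. By moment matching, its two means differ by at most $2(3a_1)^k$. This is $O(c_0a_2)$ uniformly in $k$, since $a_2=a_1^{1+\alpha}(\pi k)^{-\alpha}$ and $k\ge\alpha+2$. For small $c_0$, the frequency $w$ is large and the sine term dominates in $L^2[1/3,2/3]$. The balls occupy a fixed fraction of the torus, so

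$$\|Q_{\mu_{\Pi_+}}-Q_{\mu_{\Pi_-}}\|_2\ge c\rho a_2\asymp(k\lambda^\alpha)^{-\alpha}\asymp\Omega^{-\alpha}.\tag{18}$$

*Indistinguishability.* Change the law of $\xi$ one ball at a time, conditioning on the other balls. The density is then $f^0+\xi g$, where $\int g=0$ and

$$\int g^2/f^0\le Ca_1^2\lambda^{-d}\le Cc_0^2L/M.$$

Expand the likelihood ratio $\prod_{i\le M}\{1+\xi g(Z_i)/f^0(Z_i)\}$. Its terms are orthogonal under $(f^0)^{\otimes M}$, and those of degree below $k$ cancel between the two mixtures. The squared $L^1$ distance between the mixtures is therefore at most

$$\sum_{r=k}^M\binom Mr\Big(\frac{Cc_0^2L}M\Big)^r\le\sum_{r=k}^M(eCc_0^2)^r.\tag{19}$$

If $L=M$, the sum is empty and the two laws of $M$ draws coincide. Otherwise $k\ge\log(nM)$. Summing over $n$ units and $\lambda^d\le2^dM$ balls bounds the total variation distance between the data laws by $2^dnM(Cc_0)^k$. This is at most $1/2$ for small $c_0$. Le Cam's two-point inequality and (18) give $\mathfrak R\ge c\Omega^{-2\alpha}$.

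### F.3 The terms $r_1$ and $r_2$

For $r_1$, fix a nonuniform density $f_1$ as in Lemma F.1. Let $Y(1)=f_1$ with probability $\pi(X)$ and $Y(1)=1$ otherwise, where $\pi$ is 1-Lipschitz with values in $[1/4,3/4]$. Assumption 3.2 holds, and $\Delta^\star(x)=\pi(x)(Q_{f_1}-\mathrm{id})$. Even with outcomes revealed, this is Lipschitz binary regression. Its minimax squared risk is of order $r_1$ (Stone, 1982).

For $r_2$, let $\lambda\ge3$ be the least integer with $\lambda^{2s+d+\alpha p}\ge nM$, and put $H=\lceil\lambda^\alpha\rceil$. Take nonzero smooth bumps $\psi$ and $\varphi$, compactly supported in $(0,1)^p$ and $(0,1)^d$. For signs $\xi_{jl}$, let $Y(1)$ given $X=x$ be the deterministic density

$$f_{\xi,x}(y)=1+c_0\lambda^{-s}\sum_{j,l}\xi_{jl}\,\psi(Hx-j)\,(\operatorname{div}\nabla\varphi)(\lambda y-l).$$

There are $N=H^p\lambda^d$ signs, and

$$\mathcal If_{\xi,x}(y)=c_0\lambda^{-\alpha}\sum_{j,l}\xi_{jl}\,\psi(Hx-j)\,(\nabla\varphi)(\lambda y-l).$$

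By Lemma A.1(i), Assumption 3.2 holds for small $c_0$. The Varshamov–Gilbert lemma gives $2^{N/8}$ sign patterns whose pairwise integrated squared separations are at least $cc_0^2\lambda^{-2\alpha}$. The Kullback–Leibler divergences between their data laws are at most $Cc_0^2nM\lambda^{-2s}\le Cc_0^2N$. For small $c_0$, the multiple-testing bound of Tsybakov (2009, Theorem 2.5) gives $\mathfrak R\ge c\lambda^{-2\alpha}\asymp r_2$. This completes the proof of (1). □

## G Proofs of the Main Results

All losses are bounded for estimators with values in $\mathcal F$. It therefore suffices to prove the upper bounds for large $M$.

*Proof of Theorem 3.3.* The lower bound is (18) and (19) with $L=M$. For the upper bound, let $\Pi$ and $\Pi'$ be regular with the same law of $M$ draws, and let $\epsilon<1$. Apply Theorem 5.3 with $\nu=\mu_\Pi$, $\omega=M^{1-\epsilon}$ and parameter $\epsilon/2$. The polynomial has degree at most $M$, so $\mathbb E_\Pi P=\mathbb E_{\Pi'}P$ by Lemma C.1.

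Since $m_\Pi(\mu_\Pi)=0$, it follows that $\|m_{\Pi'}(\mu_\Pi)\|_2\le2\omega^{-\alpha}$. Also $m_{\Pi'}(\mu_{\Pi'})=0$. Lemma A.1 then gives $W_2(\mu_\Pi,\mu_{\Pi'})\le C\omega^{-\alpha}$. Rescaling $\epsilon$ proves the claim. □

*Proof of Theorem 4.1.* Appendix F proves (1). Propositions 5.1 and 5.2 give

$$\mathfrak R\le C\Big\{r_1+\omega^{-2\alpha}+\Big(\frac{\omega^{d-2}}{nM}\Big)^{2/(2+p)}\Big\}.$$

The choice $\omega=\min\{r_2^{-1/(2\alpha)},\ M^\kappa(\log M)^{-11}\}$ proves (3).

For (2), fix $\epsilon\in(0,\kappa)$. If $L<M^\epsilon$, then $\Omega\le M^{\kappa+\epsilon}$, and the last term of (3) is at most $C_\epsilon M^{3\alpha\epsilon}\Omega^{-2\alpha}$. If $L\ge M^\epsilon$, use Propositions 5.1 and 5.4 together with $n\ge e^L/M$:

$$\mathfrak R\le CM^{2\alpha\epsilon}\Omega^{-2\alpha}+C(Me^{-L/2})^{2/(2+p)}.$$

The last term is at most $C_\epsilon M^{-2\alpha}\le C_\epsilon\Omega^{-2\alpha}$. Rescaling $\epsilon$ proves (2). □

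*Proof of Corollary 4.2.* Direct comparison of exponents gives three equivalences:

- $r_2\le r_1$ exactly when $M\ge n^{(d-2)/\{\alpha(2+p)\}}$.
- $M^{-2\alpha\kappa}\le r_1$ exactly when $M\ge n^{1/\{\alpha\kappa(2+p)\}}$.
- $M^{-2\alpha\kappa}\le r_2$ exactly when $n\le M^{s+\alpha\kappa p}$.

Combine them with (1), (3) and $\Omega\le M^\kappa\log(nM)$. The margin $\epsilon$ absorbs the logarithms. □
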